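# A Short Analysis of Memoryless Facility Location in One Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Fotakis's randomized one-pass memoryless algorithms for metric Facility Location have constant competitive ratios. The algorithms and the model are unchanged: the demand sequence is arbitrary but fixed in advance, and we bound the expectation of the peak facility cost plus the final assignment cost. The original analysis decomposes the execution into phases. We replace this decomposition by an inequality for a single demand, which telescopes. For the original parameters, the bound on the competitive ratio drops from $13\frac23$ to less than $7.8$ for uniform facility costs, and from $48.6$ to $28$ for non-uniform facility costs.

**Keywords:** Facility Location, Memoryless Algorithms, Competitive Analysis.

## 1 Introduction

An algorithm that summarizes a long stream of points can afford to store only a few of them. Facility Location measures the quality of such a summary. The stored points are the facilities, and each has a price. Every point of the stream is a demand, and pays its distance to the nearest facility.

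A *one-pass memoryless* algorithm sees each demand once and remembers only its open facilities, with a constant amount of data for each. It may close facilities, but it pays for the most expensive set that it ever holds. The demands pay their distances to the set held at the end. The difficulty is that closing a facility may harm demands that the algorithm has already forgotten.

### 1.1 Related Work and Motivation

Meyerson [8] introduced the online problem, in which facilities never close. His algorithm opens a facility at a demand with probability proportional to its distance from the open facilities, and is $\mathrm{O}(\log n)$-competitive on $n$ demands. The best possible online ratio is $\Theta(\log n/\log\log n)$ [2]. Recent work on this rule and its relatives concerns random arrival order [5, 6] and adaptively chosen demands [1].

Fotakis [3] obtained a constant ratio for arbitrary order by merging facilities, with an algorithm that stores past demands. In [4], he gave the memoryless algorithms FFL and FNFL, with bounds of $13\frac23$ for uniform costs and $48.6$ for non-uniform costs. He also remarked that the first bound can be tuned to $12$ and that the second can be improved.

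The analysis in [4] is the closest earlier work, and we know of no simpler one for these algorithms. Its longest part concerns the assignment cost. For each optimal facility, time is cut into phases on a geometric scale, and the demands of each phase are classified as inner or outer. One shows that an opening by an inner demand ends the phase, bounds the waiting time for such an opening, sums over the phases, and charges the outer demands separately. We show that this structure is unnecessary.

### 1.2 Contribution

We prove both theorems of [4], for the same algorithms and parameters, with ratios below $7.8$ for FFL and at most $28$ for FNFL. A different value of the parameter of FFL gives $6.5$.

The main simplification is in the assignment cost. We follow one number per optimal facility, namely the expectation of its *final distance*. Every demand assigned to that facility satisfies the same inequality for the reciprocal of this number, and the bound is the sum of these inequalities. There are no phases, inner and outer demands, or waiting times.

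The facility cost also becomes easier. The inequality that makes the final distance monotone shows as well that coexisting facilities are far apart. The bound on their number then follows from one triangle inequality.

The algorithms, the final distance and its basic properties, and the division of facilities into supported and unsupported ones are due to Fotakis [4]. We prove everything that we use. Counting facilities through their separation is a familiar idea, see e.g. Mettu and Plaxton [7]. Applying Jensen's inequality and then telescoping reciprocals is a standard way to obtain $\mathrm{O}(1/k)$ rates for randomized descent methods, see e.g. Nesterov [9]. Our part is to find a recursion of this kind that holds for every demand and whose error terms add up to a multiple of the optimal assignment cost.

### 1.3 Problem Definition and Notation

Let $(M,d)$ be a metric space, and write $d(F,x)=\min_{z\in F}d(z,x)$. A facility at $w\in M$ costs $f_w\ge0$. Costs are *uniform* if all of them equal some $f>0$. In the non-uniform case, $M$ is finite. The input is a finite sequence of demands in $M$, possibly with repetitions. As in [4], it does not depend on the algorithm's coin tosses.

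An optimal solution $F^*$ minimizes $\mathrm{Fac}^*+\mathrm{Asg}^*$, where
$$\mathrm{Fac}^*=\sum_{c\in F^*}f_c,\qquad \mathrm{Asg}^*=\sum_u d(F^*,u).$$
If the algorithm holds $F_i$ after the $i$-th of the $n$ demands, its *facility cost* is $\max_i\sum_{w\in F_i}f_w$ and its *assignment cost* is $\sum_u d(F_n,u)$. It is *$\rho$-competitive* if the expected sum of the two is at most $\rho\,(\mathrm{Fac}^*+\mathrm{Asg}^*)$ on every input. A prefix of an input is itself an input, so the guarantee holds after any fixed number of demands.

### 1.4 Roadmap

Section 2 contains the complete proof for uniform costs. Section 3 adds the two estimates needed for non-uniform costs. Section 4 closes with an open question.

## 2 The Algorithm for Uniform Facility Costs

FFL (Fig. 1) stores a set $F$ of open facilities, initially empty, and a *replacement radius* $m(z)$ for each $z\in F$. The *final distance* of a point $x$ is
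$$g(x)=\min_{z\in F}\{d(z,x)+2m(z)\},$$
with $g(x)=\infty$ if $F$ is empty.

> For each new demand $u$, with probability $p=\min\{g(u)/(\alpha f),\,1\}$:
>
> 1. create a facility $w$ at $u$, with $m(w)=\min\{g(u),\,\alpha f\}/6$;
> 2. remove from $F$ every $z$ with $d(z,w)\le m(z)$, and then add $w$ to $F$.

**Fig. 1.** The algorithm FFL of [4], with parameter $\alpha>0$.

**Theorem 1.** *For uniform facility costs, every fixed demand sequence and every $\alpha>0$, the expected cost of* FFL *is at most*
$$\Big(1+\frac{3\alpha}{2}\Big)\mathrm{Fac}^*+\Big(4+\frac9\alpha\Big)\mathrm{Asg}^* .$$
*In particular, its competitive ratio is less than $7.8$ for $\alpha=\frac{19}{8}$, and at most $6.5$ for $\alpha=\frac{11}{3}$.*

### 2.1 Preliminaries

Fix an optimal solution $F^*$ and call its elements *centers*. Map each demand to a nearest center, and each facility to the center of the demand that opened it.

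When we discuss a demand $u$, we condition on all earlier coin tosses and evaluate $g$ just before $u$ is processed. We write

- $c$ for the center of $u$, and $\delta=d(u,c)$;
- $w$ for the facility that $u$ may open, and $p$ for the probability that it does;
- $G=g(c)$, and $G'$ for the final distance of $c$ just after $u$ is processed.

The first demand opens a facility with certainty, so $g$ is finite from then on. For $b>0$, we read $G/(b+G)$ as $1$ when $G=\infty$.

### 2.2 A Sketch of the Analysis

If $\delta$ is large compared with the expected opening cost $pf$, the optimal solution pays for the opening. Otherwise the new facility is very close to $c$ relative to its radius, and two such facilities cannot coexist.

The $k$ demands of a center $c$ pay at most their optimal cost plus $k$ times the last value of $g(c)$. If they all lie at $c$, each reduces $G$ by a constant fraction with probability about $G/f$. This suggests that $g(c)$ decays like $f/k$. Lemma 2 states the decay in a form that holds for demands at any distance from $c$, and Lemma 3 sums it.

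### 2.3 Final Distance

The next proposition uses only step 2 of the algorithm and the inequality $6m(w)\le g(w)$.

**Proposition 1.**

(a) *For all points $x,y$, we have $d(F,x)\le g(x)\le g(y)+d(x,y)$.*

(b) *The final distance of a point never increases.*

(c) *If $z\in F$ survives the opening of $w$, then $m(z)<d(z,w)$ and $g(w)<3d(z,w)$.*

*Proof.* Part (a) follows from the definition and the triangle inequality. When $w$ opens, every $z\in F$ satisfies
$$6m(w)\le g(w)\le d(z,w)+2m(z). \tag{1}$$
If $z$ survives, then $m(z)<d(z,w)$, and (1) gives (c). If $z$ is removed, then $d(z,w)\le m(z)$, and (1) gives $2m(w)\le m(z)$. In that case $d(w,x)+2m(w)\le d(z,x)+2m(z)$ for every $x$, which proves (b). □

### 2.4 Facility Cost

**Lemma 1.** *The expected facility cost of* FFL *is at most $\mathrm{Fac}^*+\frac9\alpha\mathrm{Asg}^*$.*

*Proof.* Call a demand, and any facility it opens, *supported* if $pf\le9\delta/\alpha$. This is determined before its coin is tossed. Hence the expected total cost of all supported facilities ever opened is at most $\frac9\alpha\mathrm{Asg}^*$.

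An unsupported facility $w$ has $9d(w,c)<p\alpha f=6m(w)\le g(w)$. If an unsupported facility $z$ with the same center survived the opening of $w$, Proposition 1(c) would give
$$d(z,w)\le d(z,c)+d(w,c)<\tfrac23m(z)+\tfrac19g(w)<d(z,w),$$
a contradiction. So each center has at most one open unsupported facility at any time, and together these cost at most $\mathrm{Fac}^*$. □

### 2.5 Assignment Cost

For constants $b,K>0$, consider the following inequality for a single demand:
$$\mathbb E[G']\ \le\ (b+K\delta)\,\frac{G}{b+G}. \tag{2}$$
It holds automatically if $G\le K\delta$, because the right side is then at least $G$, and $G'\le G$.

**Lemma 2.** *In* FFL, *every demand satisfies (2) with $b=\frac32\alpha f$ and $K=3$.*

*Proof.* Assume that $G>3\delta$. If $w$ opens, then $G'\le\delta+2m(w)$.

If $p=1$, then $\alpha f\le g(u)\le G+\delta\le\frac43G$. So $b\le2G$, and
$$G'\le\delta+\frac{\alpha f}{3}\le\frac{b+3\delta}{3}\le(b+3\delta)\frac{G}{b+G}.$$

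If $p<1$, then $p\ge(G-\delta)/(\alpha f)$. An opening gives $G'\le\delta+\frac13(G+\delta)$, that is, $G-G'\ge\frac23(G-2\delta)$. Therefore
$$G-\mathbb E[G']\ \ge\ \frac{(G-\delta)(G-2\delta)}{b}\ \ge\ \frac{G(G-3\delta)}{b+G},$$
which rearranges to (2). □

**Lemma 3.** *Let $u_1,\dots,u_k$ be the demands of a center $c$ in order of arrival, and let $\delta_t=d(u_t,c)$. Suppose that they satisfy (2) with the same constants $b,K>0$, for all outcomes of the earlier coin tosses. Then their expected assignment cost is at most $b+(K+1)\sum_t\delta_t$.*

*Proof.* We may assume that $k\ge1$. Let $X_t$ be the final distance of $c$ just after $u_t$, let $x_t=\mathbb E[X_t]$, and put $X_0=x_0=\infty$. By Proposition 1, we have $x_1\ge\dots\ge x_k$, and the assignment cost of these demands is at most $kX_k+\sum_t\delta_t$. It therefore suffices to show that $kx_k\le b+K\sum_t\delta_t$. This is clear if $x_k=0$, so assume that $x_k>0$.

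When $u_t$ arrives, $G\le X_{t-1}$. The function $x\mapsto x/(b+x)$ is increasing and concave, so (2) and Jensen's inequality give
$$x_t\le(b+K\delta_t)\,\frac{x_{t-1}}{b+x_{t-1}}.$$
For $t=1$, this just says that $x_1\le b+K\delta_1$. Rearranging and using $x_t\ge x_k$, we obtain
$$1\ \le\ \frac{b}{x_t}-\frac{b}{x_{t-1}}+\frac{K\delta_t}{x_k}.$$
Summing over $t$ yields $k\le(b+K\sum_t\delta_t)/x_k$. □

### 2.6 Concluding the Proof of Theorem 1

Lemmas 2 and 3, summed over the centers, bound the expected assignment cost by $\frac{3\alpha}2\mathrm{Fac}^*+4\,\mathrm{Asg}^*$. Adding Lemma 1 proves the theorem. The two coefficients are $\frac{73}{16}$ and $\frac{148}{19}<7.8$ for $\alpha=\frac{19}8$, and they are $\frac{13}{2}$ and $\frac{71}{11}<6.5$ for $\alpha=\frac{11}3$. □

## 3 The Algorithm for Non-Uniform Facility Costs

In FNFL (Fig. 2), a demand searches its neighborhood for an inexpensive location. The final distance is defined as before.

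> For each new demand $u$, let $w$ minimize $f_w+d(w,u)$ subject to $d(w,u)\le g(u)/(\lambda-1)$. With probability $p=\min\{g(u)/(\alpha f_w),\,1\}$:
>
> 1. create a facility at $w$, with $m(w)=\min\{g(w),\ 3f_w+\frac{\lambda-3}{2}d(w,u)\}/6$;
> 2. remove from $F$ every $z$ with $d(z,w)\le m(z)$, and then add $w$ to $F$.

**Fig. 2.** The algorithm FNFL of [4], with parameters $\alpha$ and $\lambda$. Ties are broken by any fixed rule, and $p=1$ if $f_w=0$.

**Theorem 2.** *Let $\lambda=20$ and $\alpha=\frac{38}7$. For arbitrary non-negative facility costs and every fixed demand sequence, the expected cost of* FNFL *is at most $12\,\mathrm{Fac}^*+28\,\mathrm{Asg}^*$. In particular, its competitive ratio is at most $28$.*

### 3.1 Preliminaries

Since $6m(w)\le g(w)$ and step 2 is unchanged, Proposition 1 and Lemma 3 apply to FNFL. We keep the notation of Section 2.1 and put $r=d(w,u)$. For $\lambda=20$,
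$$r\le \frac{g(u)}{19},\qquad d(w,c)\le r+\delta,\qquad 6m(w)=\min\{g(w),\ 3f_w+\tfrac{17}2r\}.$$
If $g(u)\ge19\delta$, then $c$ is one of the locations examined by $u$, and so
$$f_w+r\le f_c+\delta. \tag{3}$$

*Remark.* Some locations, though not all, may be forbidden by giving them infinite cost. A demand with $f_w=\infty$ opens nothing and is ignored in Lemma 4. By (3), it does not occur in the non-trivial case of Lemma 5.

### 3.2 Facility Cost

**Lemma 4.** *With the parameters of Theorem 2, the expected facility cost of* FNFL *is at most $\mathrm{Fac}^*+7\,\mathrm{Asg}^*$.*

*Proof.* Call a demand, and any facility it opens, *supported* if $pf_w\le7\delta$. Since $pf_w=\min\{g(u)/\alpha,\,f_w\}$, an unsupported demand has $g(u)>38\delta$ and $f_w>7\delta$. The first inequality gives (3), and also
$$12\,d(w,c)\le12\big(\tfrac1{19}+\tfrac1{38}\big)g(u)=\tfrac{18}{19}g(u)\le g(u)-r\le g(w).$$
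The second gives $8d(w,c)\le8\delta+8r\le3f_w+\frac{17}2r$. Together, these show that $8d(w,c)\le6m(w)$.

If an unsupported facility $z$ survived the opening of an unsupported facility $w$ with the same center, Proposition 1(c) would give the contradiction
$$d(z,w)\le d(z,c)+d(w,c)\le\tfrac34m(z)+\tfrac1{12}g(w)<d(z,w).$$
So each center has at most one open unsupported facility at any time. By (3), this facility costs at most $f_c+\delta$.

Charge each supported demand the cost of the facility it opens, if any, and charge each unsupported demand $\delta$. At all times, the open facilities cost at most $\mathrm{Fac}^*$ plus the sum of all charges. The expected charge of each demand is at most $7\delta$. □

### 3.3 Assignment Cost

**Lemma 5.** *In* FNFL *with the parameters of Theorem 2, every demand of a center $c$ satisfies (2) with $K=20$ and any $b>11f_c$.*

*Proof.* Assume that $G>20\delta$. Then $g(u)\ge G-\delta\ge\frac{19}{20}G>19\delta$, so (3) holds. Moreover, $d(w,c)\le\frac{G+\delta}{19}+\delta\le\frac2{19}G$. If $w$ opens, then $G'\le d(w,c)+2m(w)$, and the two terms in the definition of $m(w)$ give
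$$G'\le d(w,c)+\tfrac13\big(G+d(w,c)\big)\le\tfrac9{19}G$$
and
$$G'\le\delta+f_w+\tfrac{23}6r\le\delta+4(f_c+\delta)\le\tfrac12(b+20\delta).$$

If $p=1$, then $G'\le\frac12\min\{G,\,b+20\delta\}$. This implies (2), whose right side is at least $G/2$ when $G\le b$, and at least $(b+20\delta)/2$ otherwise.

If $p<1$, we use $2\alpha f_w\le11(f_c+\delta)\le b+G$ to get $p=\frac{g(u)}{\alpha f_w}\ge\frac{19}{10}\cdot\frac{G}{b+G}$. Hence
$$\mathbb E[G']\le G-p\cdot\tfrac{10}{19}G\le G-\frac{G^2}{b+G}=\frac{bG}{b+G},$$
which again implies (2). □

### 3.4 Concluding the Proof of Theorem 2

Apply Lemmas 5 and 3 to each center $c$, and let $b$ decrease to $11f_c$. (The limit serves only to cover $f_c=0$.) Summing over the centers bounds the expected assignment cost by $11\,\mathrm{Fac}^*+21\,\mathrm{Asg}^*$. Adding Lemma 4 proves the theorem. □

## 4 Conclusions

The guarantees of both algorithms rest on two inequalities. Inequality (1) shows that a closed facility is not missed and that a surviving facility is far from the new one. Inequality (2) shows that the expected final distance of a center is at most a constant times the optimal cost of its cluster, divided by the number of demands in the cluster. We do not claim that the resulting constants are tight, and it would be interesting to determine the exact competitive ratios of FFL and FNFL.
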